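# Cheapest Paths with Nonexpansive Edge Functions in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a digraph of size $m$ with integer labels in $\{0,\dots,W\}$, where crossing an edge $e$ turns a label $t$ into $f_e(t)$. Assume that every $f_e$ is *nonexpansive*: it grows by 0 or 1 when $t$ grows by 1. Edges and cycles that decrease labels are allowed, so a cheapest route may wind around a cycle many times. We give a Las Vegas algorithm that finds the exact cheapest labels of all vertices in expected time $m\log^{O(1)}(mW)$, accessing the functions only by evaluating them. If growth by 2 is allowed, $\Omega(W)$ evaluations are necessary.

As consequences, we obtain near-linear expected time bounds for one-player energy games with integer weights, and for $\varepsilon$-optimal policies of deterministic Markov decision processes with action-dependent discounts at most $\gamma<1$. These bounds depend polylogarithmically on the weights, on $1/\varepsilon$, and on $1/(1-\gamma)$.

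## 1 Introduction

The classic cheapest path algorithms are built of a single operation, which offers the label $d(u)+c(u,v)$ to vertex $v$. This operation keeps its meaning if the sum is replaced by any nondecreasing function of $d(u)$. Dijkstra's algorithm survives the replacement as long as no edge decreases a label [14]. This paper is about edges that do.

In what follows, $G=(V,E)$ is a digraph, $n=|V|$, and $m=|V|+|E|$. Each edge $e$ carries a function $f_e:\{0,\dots,W\}\to\{0,\dots,W\}$, and each vertex has an initial label $b(v)$ in the same range. The *value* of a walk from $u$ is obtained by applying its edge functions to $b(u)$, in order. We look for $opt(v)$, the least value of a walk ending at $v$. (For a single source, discard the unreachable vertices and define $b$ along any search tree.) The notation $\tilde O$ hides factors polylogarithmic in $mW$. An evaluation of $f_e$ counts as one step.

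The Bellman-Ford-Dijkstra (BFD) hybrid of Dinitz and Itzhak [5] repeats Dijkstra's scan while keeping the labels, and pays one round for each negative edge on a cheapest path. It has become a basic tool for negative costs, where near-linear time is now known for integers [1] and almost-linear time for reals [9], following [6]. These algorithms assume additive costs, and they stop on meeting a negative cycle. The argument behind BFD needs only monotonicity. This suggests asking how far beyond additive costs the fast algorithms can be carried.

We call $f_e$ *nonexpansive* if $0\le f_e(t+1)-f_e(t)\le 1$ for all $t$. Two typical examples, cut off to the label range, are a cost with a floor, $\max\{r,\,t+c\}$, and a cost with a discount, $\lceil c+\gamma t\rceil$ with $0\le\gamma\le1$. A floor models a release time, that is, an AND node with one constant input in an AND/OR project network. With such functions, a negative cycle is a legitimate part of the input. Winding around it lowers the labels until a floor or the discount stops the descent, and then another cycle may take over. BFD alone may thus need $\Omega(W)$ rounds.

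Our result is that *for nonexpansive edge functions, all values $opt(v)$ can be computed exactly by a Las Vegas algorithm in $\tilde O(m)$ expected time* (Theorem 3.4). No convexity is assumed. The bound is weakly polynomial, and we do not optimize the power of the logarithm. It improves the best bounds known to us for three problems.

- *One-player energy games* [2], where the player keeping the energy nonnegative makes all the moves. The known bounds are $O(nm)$ for testing one initial credit and $O(n^2m)$ for finding all minimum credits [3], and $\tilde O(n^\omega W^\omega)$, where $\omega$ is the matrix multiplication exponent [7]. Near-linear time was obtained in [7] for the opposite case, where the adversary makes all the moves. We get $\tilde O(m)$ for integer weights.

- *Deterministic Markov decision processes.* Value iteration depends linearly on $1/(1-\gamma)$. For a uniform discount, the problem is solved exactly in $O(nm)$ time [16]; see [13] for non-uniform discounts. Interior point methods for the dual generalized flow problem reach high accuracy in time $m^{3/2}$ [4] and $m+n^{3/2}$ [12], up to logarithmic factors. We find an $\varepsilon$-optimal policy in time $m\log^{O(1)}\frac{m}{\varepsilon(1-\gamma)}$.

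- *Integer inequalities $ax\le a'y+c$ with $a,a'>0$.* Such systems are NP-hard in general [15], and are solvable in pseudopolynomial time [11]. We solve them over $\{0,\dots,W\}$ in $\tilde O(m)$ time if $a'\le a$ in all inequalities, or $a\le a'$ in all of them.

The algorithm is again a hybrid. Section 2 treats costs with floors. There, short negative cycles are never traversed: whole clusters containing them are lowered at once. Long negative cycles are traversed by a few BFD rounds. Section 3 reduces general nonexpansive functions to logarithmically many instances with floors.

Several ingredients are borrowed. Bernstein, Nanongkai, and Wulff-Nilsen [1] bounded the number of BFD rounds by a low-diameter decomposition. We use this idea, their decomposition, and their algorithm. Our outer loop is cost scaling in the spirit of [8]. Halving an additive error at the price of a small extra slack, while working in bands of labels, is modeled on the smoothing of distance estimates in [10].

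## 2 Cheapest Paths with Floors

### 2.1 Algorithm

In this section, edges have integer costs $c$, vertices have integer *floors* $r$, and a *labeling* is an integer function $d\ge r$ on $V$. The basic operation is:

```
Relax(u,v)
    d(v) ← min{ d(v), max{ r(v), d(u) + c(u,v) } }
```

For a walk $P=(v_0,\dots,v_k)$ and a label $t$, set $t_0=t$ and $t_j=\max\{r(v_j),\,t_{j-1}+c(v_{j-1},v_j)\}$. We denote $t_k$ by $val_c(P,t)$. If $P_j$ is the part of $P$ from $v_j$ on, then

$$val_c(P,t)=\max\Big\{\,t+c(P),\ \max_{1\le j\le k}\big(r(v_j)+c(P_j)\big)\Big\}.\tag{1}$$

The *closure* $cl_c(y)$ of a labeling $y$ assigns to $v$ the minimum of $val_c(P,y(u))$ over all vertices $u$ and all walks $P$ from $u$ to $v$, including the empty walk. We set $gap_c(y)=\max_v\,(y(v)-cl_c(y)(v))$. A labeling is *$c$-stable* if no *Relax* with costs $c$ changes it, that is, if its gap is zero. By $c+\delta$ we mean the costs $c$, each increased by $\delta$.

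The input consists of $G$, $c$, $r$, and a labeling $b$. All numbers have absolute value at most $W$, which we take to be a power of two. The goal is $opt=cl_c(b)$.

We use two published routines.

**Fact 2.1** ([1]) *Let $H$ be a graph with $N$ vertices. Each of the following runs in expected time linear in the size of $H$, up to factors polylogarithmic in that size and in the numbers involved.*

1. *Given integer costs $c$, the Las Vegas routine $Potential(H,c)$ returns either a negative cycle or a function $\varphi$ with $c(u,v)+\varphi(u)-\varphi(v)\ge0$ on all edges.*
2. *Given nonnegative integer lengths $\lambda$ and a positive integer $\Delta$, the routine $Decompose(H,\Delta)$ returns a random edge set $R$. For any $u,v$ in the same strongly connected component (SCC) of $H-R$, there is a path from $u$ to $v$ in $H$ of length at most $\Delta$. Each edge $e$ is in $R$ with probability $O(\lambda(e)\log^2N/\Delta+N^{-10})$.*

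**Observation 2.2** *There is a positive integer $\beta=O(\log^2m)$ with the following property. For any subgraph $H$ of $G$ and any walk $P$ in $H$ fixed in advance, with probability at least $1/2$, at most $\beta\lambda(P)/\Delta$ edges of $P$, counted with multiplicity, belong to $R$.*

**Proof:** Pad $H$ with isolated vertices until $N$ is at least the number of edges and at least a large constant. With probability at least $3/4$, the set $R$ contains no edge for which the term $N^{-10}$ is the larger one. The other edges of $P$ contribute $O(\lambda(P)\log^2N/\Delta)$ in expectation, and Markov's inequality completes the proof. □

We use BFD in the form of its robust version in [5]. Given $\varphi$, a *Dijkstra_scan* repeatedly takes an unscanned vertex with the least key $d(u)-\varphi(u)$ and relaxes the edges leaving it. A *Plain_scan* relaxes every edge of a given set once.

```
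BFD(H, R, c, k)
    φ ← Potential(H − R, c); fail if a negative cycle is returned
    repeat k + 1 times
        Dijkstra_scan on H − R, with costs c
        Plain_scan on R, with costs c
```

The main routine halves the gap of a labeling $y$, at the price of slightly increasing the costs. It receives powers of two $\delta,D\ge1$ satisfying

$$c(e)\ge-M\delta\ \text{ for all } e,\qquad gap_c(y)\le D,\tag{2}$$

where $M$ is a positive integer fixed below. Its parameters are

$$L=\lceil D/\delta\rceil,\qquad q=\Big\lfloor\frac{L}{16\beta(M+1)}\Big\rfloor,\qquad B=(M+1)D,$$

$$k=96\beta^2(M+1)^2,\qquad \rho=\lceil\log_2(6n^2)\rceil .$$

If $q\ge1$, then $L=D/\delta$, and $D/4$ is an integer. All decompositions use the lengths $\lambda(e)=c(e)+(M+1)\delta$. Note that $\lambda(e)\ge\delta$ and $\lambda(e)\ge c(e)$.

The *band* of $v$ is $\lfloor y(v)/B\rfloor$. The *window* $U_i$ consists of the vertices in bands $i-1$ and $i$; only nonempty windows are considered. A vertex is *low* if currently $d(v)\le r(v)+D/2$.

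```
Halve(y, c, δ, D)              /* restarted whenever BFD fails */
    d ← y
    if q = 0
        Z ← ∅
        repeat L times: Plain_scan on E, with costs c + δ
    else
        /* Step 1: short cycles */
        for each window U_i
          for each multiple ℓ of D/4 in [(i−1)B − D, (i+1)B]
            H ← the subgraph induced by { v ∈ U_i : r(v) ≤ ℓ }
            repeat ρ times
                R ← Decompose(H, D/4)
                for each SCC K of H − R with a c-negative cycle
                    d(v) ← min{ d(v), ℓ + D/4 }, for all v ∈ K
        Z ← the set of low vertices
        /* Step 2: long cycles */
        for each window U_i, in increasing order of i
            H ← the subgraph induced by U_i \ Z
            repeat ρ times
                BFD(H, Decompose(H, qδ), c + δ, k)
            Plain_scan on all edges with tail in U_i, with costs c + δ
    /* Step 3: paths */
    G' ← G without the edges entering low vertices
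    BFD(G', ∅, c + 2δ, 0)
    return d
```

Let $S$ be the least power of two with $S>2n\log_2(4SW)$. Set $J=\log_2(4SW)$ and $M=4J$.

To *shift* an instance by a function $p$ means to subtract $p$ from the labels and floors, and to replace $c(u,v)$ by $c(u,v)+p(u)-p(v)$. Shifting commutes with *Relax*, so it preserves gaps and stability.

```
Floors(G, c, r, b)
    multiply c, r, and b by S
    y ← b
    for δ = 4SW, 2SW, ..., 2, 1                 /* a phase */
        delete the edges entering vertices v with y(v) = r(v)
        p ← y; shift the instance, including y, by p
        for j = 0, ..., J − 1
            y ← Halve(y, c + 2jδ, δ, 2SW / 2^j)
        shift back
    return ⌊y / S⌋
```

### 2.2 Analysis

**Fact 2.3**

1. *$val_c(P,t)$ is nondecreasing in $c$ and in $t$, and $val_c(P,t+a)\le val_c(P,t)+a$ for $a\ge0$.*
2. *$cl_c(y)$ is the greatest $c$-stable labeling not exceeding $y$.*
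3. *If $z$ is $c$-stable, then relaxations with costs at least $c$ preserve the inequality $d\ge z$.*
4. *If $z$ is $c$-stable, then every $c$-negative cycle has a vertex $v$ with $z(v)=r(v)$.*

The first three items follow directly from (1) and the definitions. If the fourth were false, then $z(v)\le z(u)+c(u,v)$ would hold on all edges of the cycle, and summing would show that its cost is nonnegative.

We say that a part of the execution *follows* a walk $P$ from $u$ to $v$ if at its end $d(v)\le val(P,t)$, where $t$ is the value of $d(u)$ at its beginning. Following two consecutive walks, one after the other, follows their concatenation. The next lemma is the argument of [5], stated for floors.

**Lemma 2.4** *Unless it fails, $BFD(H,R,c,k)$ follows every walk in $H$ with at most $k$ edges in $R$, counted with multiplicity. If $R=\emptyset$, it leaves $d$ $c$-stable on $H$.*

**Proof:** An edge $(u,v)$ of $H-R$ offers $v$ a key of at least $d(u)+c(u,v)-\varphi(v)\ge d(u)-\varphi(u)$. Hence *Dijkstra_scan* takes the vertices in nondecreasing order of keys, and never changes the label of a scanned vertex. It therefore leaves $d$ stable on $H-R$, and follows every walk in $H-R$. By induction, $j$ rounds follow the given walk through its $j$th edge in $R$. One more *Dijkstra_scan* follows the part after the last such edge. □

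We now analyze one attempt of *Halve*, assuming (2). The first lemma holds for all random choices.

**Lemma 2.5** *At any moment, $cl_c(y)\le d\le y$. If the attempt returns $d$, then $gap_{c+2\delta}(d)\le D/2$.*

**Proof:** Denote $z=cl_c(y)$. Labels only decrease, and relaxations keep $d\ge z$ by Fact 2.3(3). Consider a component $K$ lowered in Step 1. By Fact 2.3(4), some $u\in K$ has $z(u)=r(u)\le\ell$. Any $v\in K$ is reached from $u$ by a path in $H$ of length at most $D/4$. All floors on this path are at most $\ell$, and $c\le\lambda$. By (1), $z(v)\le\ell+D/4$. So Step 1 also keeps $d\ge z$.

Let $d$ be the returned labeling. Take any walk $P=(v_0,\dots,v_h)$, and let $t_0=d(v_0),t_1,\dots,t_h$ be its values for the costs $c+2\delta$. Let $j$ be the last index such that $v_j$ was low at the beginning of Step 3, or $j=0$ if there is none. In both cases, $d(v_j)\le t_j+D/2$. The walk $P_j$ lies in $G'$, where $d$ is stable. Hence

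$$d(v_h)\le val_{c+2\delta}(P_j,d(v_j))\le t_h+D/2. \qquad □$$

It remains to show that an attempt is likely to succeed. A cycle is *short* if it has at most $2q$ edges and lies within one window.

**Lemma 2.6** *Let $q\ge1$. With probability at least $1-2n2^{-\rho}$, the set $Z$ meets every short $c$-negative cycle. In this case, no call of BFD in Step 2 fails.*

**Proof:** Consider a window $U_i$ and a vertex $v$ that has the highest floor on some short $c$-negative cycle in $U_i$. Fix one such cycle $C$. There are at most $2n$ pairs $(U_i,v)$, so it suffices to show that $v$ becomes low with probability at least $1-2^{-\rho}$.

By Fact 2.3(4), some $u\in C$ has $r(u)=cl_c(y)(u)\ge y(u)-D$. Thus

$$(i-1)B-D\le r(u)\le r(v)\le y(v)<(i+1)B.$$

So Step 1 examines the least multiple $\ell$ of $D/4$ with $\ell\ge r(v)$, and its graph $H$ contains $C$. Since $c(C)<0$, we have $\lambda(C)<2q(M+1)\delta\le D/(8\beta)$. By Observation 2.2, each repetition leaves all edges of $C$ out of $R$ with probability at least $1/2$. When this happens, $C$ lies in one SCC, and afterwards $d(v)\le\ell+D/4\le r(v)+D/2$.

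For the second statement, suppose that in Step 2 the graph $H-R$ has a $(c+\delta)$-negative cycle $C$. Its mean $c$-cost is below $-\delta$. Averaging over the starting vertex gives a walk $Q$ of exactly $q$ edges around $C$ with $c(Q)<-q\delta$. The ends of $Q$ are in one SCC of $H-R$, so $H$ has a path of length at most $q\delta$ from the end of $Q$ to its start. This path has at most $q$ edges and cost at most $q\delta$. Together with $Q$, it forms a $c$-negative closed walk with at most $2q$ edges in $U_i\setminus Z$. That walk contains a short $c$-negative cycle avoiding $Z$, a contradiction. □

A *witness* for $v$ is a walk $Q$ in $G-Z$ from some vertex $u$ to $v$, having at most $L$ edges, with $val_{c+\delta}(Q,y(u))=r(v)$.

**Lemma 2.7** *Every $(c+2\delta)$-negative cycle in $G-Z$ contains a vertex that has a witness.*

**Proof:** Apply Fact 2.3(4) to the closure of $y$ in $G-Z$ for the costs $c+2\delta$. This gives a vertex $v$ of the cycle, and a walk $P$ to $v$ in $G-Z$ whose value for these costs is $r(v)$. If $P$ has at most $L$ edges, it is a witness.

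Otherwise, let $Q$ consist of the last $L$ edges of $P$. Let $u$ be the first vertex of $Q$, and $t$ the value with which $P$ arrives there. Then $t\ge cl_c(y)(u)\ge y(u)-D$. Since $L\delta\ge D$,

$$y(u)+(c+\delta)(Q)\le t+(c+2\delta)(Q).$$

The other terms of (1) do not grow when the costs decrease. Hence $val_{c+\delta}(Q,y(u))\le val_{c+2\delta}(Q,t)=r(v)$. □

**Lemma 2.8** *Let $q\ge1$, and fix an outcome of Step 1 as in Lemma 2.6. With probability at least $1-n^22^{-\rho}$, after Step 2 every vertex $v$ that has a witness satisfies $d(v)=r(v)$.*

**Proof:** For each such $v$, fix a witness $Q=(v_0,\dots,v_h)$ with the fewest edges. Let $t_0,\dots,t_h$ be its values. Then

$$y(v_j)-D\le t_j\le y(v_j).$$

The left inequality follows from (2). If the right one were false, the part of $Q$ from $v_j$ on would be a shorter witness.

Along $Q$, the value falls by at most $M\delta$ per edge, and so by at most $MD$ between any two positions. Hence $y(v_{j'})\ge y(v_j)-B$ for $j'>j$. That is, $Q$ never goes more than one band below the highest band it has visited so far.

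Cut $Q$ at the edges on which this highest band increases. This leaves at most $n$ *pieces*. The piece on which the highest band is $i$ lies in $U_i\setminus Z$, and the pieces come in increasing order of $i$.

The values on a piece differ by less than $2B+D$. By (1), its cost with respect to $c+\delta$ is also less than $2B+D$. Its length is therefore at most $2B+D+M\delta L=3B$. Since $q\ge L/(32\beta(M+1))$, we have $3\beta B/(q\delta)\le k$. By Observation 2.2 and Lemma 2.4, each of the $\rho$ independent repetitions in $U_i$ follows this piece with probability at least $1/2$. The *Plain_scan* after them follows the edge leading to the next piece.

There are at most $n^2$ pieces in all the fixed witnesses. If each piece is followed in some repetition, then so is each witness. □

**Proposition 2.9** *Under assumption (2), an attempt of Halve succeeds with probability at least $1/2$. Its result $y'$ always satisfies $cl_c(y)\le y'\le y$ and $gap_{c+2\delta}(y')\le D/2$.*

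**Proof:** If $q=0$, the $L$ plain scans follow all witnesses. If $q\ge1$, the events of Lemmas 2.6 and 2.8 both occur with probability at least $1-3n^22^{-\rho}\ge1/2$. Then, by Lemma 2.7, every $(c+2\delta)$-negative cycle has a low vertex at the beginning of Step 3. So $G'$ has no such cycle, and Step 3 does not fail. The rest is Lemma 2.5. □

**Theorem 2.10** *Floors returns $opt$.*

**Proof:** We work with the data multiplied by $S$, so that $c$, $r$, $b$, and $opt$ are multiples of $S$. We claim that at the beginning of the phase with parameter $\delta$, we have $opt\le y\le b$, and $y$ is $(c+M\delta)$-stable. For the first phase, this holds since $M\delta\ge3SW$.

Consider a phase. A deleted edge enters a vertex that stays at its floor, so it can never violate stability. Every remaining edge satisfies $y(v)\le y(u)+c(u,v)+M\delta$, so its shifted cost is at least $-M\delta$. The gap of $y$ is at most $\max_v(b(v)-r(v))\le2SW$. Thus (2) holds for the first call of *Halve*, and by Proposition 2.9 it holds for each following call.

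The labeling $opt$ is stable for all the costs used, so each call keeps $y\ge opt$. The last call has $D=1$. It leaves a gap of at most $1/2$, that is, zero. Hence $y$ becomes stable for the costs $c+2J\delta=c+M\delta/2$. This proves the claim.

After the last phase, $y$ is $(c+2J)$-stable. For $\theta\in\{0,\dots,S-1\}$, denote $[x]=S\lfloor(x+\theta)/S\rfloor$. For each vertex $u$, there are only $2J$ values of $\theta$ with $[y(u)+2J]\ne[y(u)]$. Since $2Jn<S$, we can choose $\theta$ so that equality holds for all $u$. Rounding the stability inequalities then gives

$$[y(v)]\le\max\{r(v),\,[y(u)]+c(u,v)\}.$$

So $[y]$ is $c$-stable. Since also $[y]\le b$, Fact 2.3(2) gives $[y]\le opt$. Therefore $opt\le S\lfloor y/S\rfloor\le[y]\le opt$. □

### 2.3 Running Time

**Theorem 2.11** *For integer costs, floors, and initial labels of absolute value at most $W$, with negative cycles allowed, Floors computes $opt$ in $\tilde O(m)$ expected time.*

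**Proof:** We have $S=O(n\log(2nW))$ and $J,M=O(\log(2nW))$. All numbers used are bounded by a polynomial in $mW$. There are $J+1$ phases with $J$ calls of *Halve* each, and a call makes at most two attempts in expectation.

Every vertex and every edge lies in at most two windows. For one window, Step 1 examines $O(M)$ values of $\ell$, each $\rho$ times. Each time, it runs *Decompose* once, and runs *Potential* on disjoint components to test them for negative cycles. Step 2 runs, for each window, $\rho$ decompositions, $\rho$ potential computations, and $\rho(k+1)$ BFD rounds. If $q=0$, there are fewer than $16\beta(M+1)$ plain scans instead. Step 3 is one potential computation and one round. Since $M$, $\beta$, $\rho$, and $k$ are polylogarithmic, an attempt takes $\tilde O(m)$ expected time. □

## 3 General Nonexpansive Functions

### 3.1 Algorithm

We return to the problem of Section 1. Relaxing $e=(u,v)$ now means setting $d(v)\leftarrow\min\{d(v),f_e(d(u))\}$. As before, $opt$ is the greatest stable labeling not exceeding $b$.

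Define the cost of $e$ at label $t$ as $c_e(t)=f_e(t)-t$. It is nonincreasing in $t$. For any label $\tau$, the function

$$g_{e,\tau}(t)=\max\{f_e(\tau),\ t+c_e(\tau)\}$$

is a cost with a floor. It bounds $f_e$ from above: for $t\le\tau$ because $f_e$ is nondecreasing, and for $t\ge\tau$ because $c_e$ is nonincreasing.

We replace $f_e$ by a few such functions, chosen densely where the cost is close to its current value. Given a labeling $y$, an edge $e=(u,v)$, and $\kappa\in\{0,1,2,4,\dots,2^{\lceil\log_2W\rceil}\}$, let $\tau(e,\kappa)$ be the least $t\in\{0,\dots,y(u)\}$ with

$$c_e(t)\le c_e(y(u))+\kappa .$$

It is found by binary search.

The instance with floors $G_y$ is defined as follows. It contains the vertices of $V$, with floors $0$ and initial labels $y$. For each $e=(u,v)$ and each $\tau=\tau(e,\kappa)$, it has:

- a new vertex $w$, with floor $f_e(\tau)$ and initial label $g_{e,\tau}(y(u))$;
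- an edge $(u,w)$ of cost $c_e(\tau)$;
- an edge $(w,v)$ of cost $0$.

Set $T=\lfloor\log_2(nW)\rfloor+1$.

```
Cheapest(G, f, b)
    y ← b
    repeat 2T + 1 times
        y ← the restriction to V of the result of Floors on G_y
    return y
```

### 3.2 Analysis

Denote by $y_i$ the labeling after $i$ iterations.

**Lemma 3.1** *For every $i$, we have $opt\le y_{i+1}\le y_i$, and every edge $e=(u,v)$ satisfies*

$$y_{i+1}(v)\le f_e(y_{i+1}(u))+c_e(y_{i+1}(u))-c_e(y_i(u)).$$

**Proof:** Assume $opt\le y_i$, by induction. Extend $opt$ to $G_{y_i}$ by giving each new vertex the label $g_{e,\tau}(opt(u))$. Since $g_{e,\tau}\ge f_e$, this labeling is stable, and it does not exceed the initial one. Hence $opt\le y_{i+1}\le y_i$.

Let $t=y_{i+1}(u)$ and $a=c_e(t)-c_e(y_i(u))$, so that $0\le a\le W$. Choose $\kappa$ with $a\le\kappa\le2a$, and let $\tau=\tau(e,\kappa)$. Then $\tau\le t$. By the stability of the result of *Floors*,

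$$y_{i+1}(v)\le g_{e,\tau}(t)=t+c_e(\tau)\le t+c_e(y_i(u))+2a=f_e(t)+a. \qquad □$$

We measure progress along back-pointers. For the analysis only, start from $d=b$ and execute relaxations until $d$ is stable; then $d=opt$. If $opt(v)<b(v)$, the *back-pointer* of $v$ is the edge whose relaxation gave $v$ its final label. For additive costs, back-pointers form no cycle, since the tail of a back-pointer becomes final before its head [5, Section 3]. Here they may form cycles, and the same reasoning shows what such a cycle must contain.

**Lemma 3.2** *Every back-pointer $e=(u,v)$ satisfies $opt(v)=f_e(opt(u))$. Every cycle of back-pointers has an edge $e=(u,v)$ such that $c_e(t)<c_e(opt(u))$ for all $t>opt(u)$.*

**Proof:** Let $t'$ be the label of $u$ just before the relaxation that made $v$ final. Then $opt(v)\le f_e(opt(u))\le f_e(t')=opt(v)$, which proves the first statement.

On a cycle, take for $v$ the vertex that became final first. Then $t'>opt(u)$, so $f_e(opt(u)+1)=f_e(opt(u))$. Hence $c_e(opt(u)+1)=c_e(opt(u))-1$, and the second statement follows since $c_e$ is nonincreasing. □

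**Proposition 3.3** *$y_{2T+1}=opt$.*

**Proof:** For a vertex $v$ and an edge $e=(u,v)$, define

$$err_i(v)=y_i(v)-opt(v),\qquad loss_i(e)=c_e(opt(u))-c_e(y_i(u)).$$

Both are integers between $0$ and $W$, nonincreasing in $i$. We extend $loss_i$ to paths and cycles by summation.

Let $e=(u,v)$ be a back-pointer. By Lemma 3.2, $f_e(y_{i+1}(u))-opt(v)=err_{i+1}(u)-loss_{i+1}(e)$. The last two terms in Lemma 3.1 add up to $loss_i(e)-loss_{i+1}(e)$. Therefore

$$err_{i+1}(v)-err_{i+1}(u)\le loss_i(e)-2\,loss_{i+1}(e).\tag{3}$$

First, sum (3) over a cycle $C$ of back-pointers. The left sides cancel, so $loss_{i+1}(C)\le loss_i(C)/2$. Since $loss_0(C)\le nW<2^T$, we get $loss_T(C)=0$. By Lemma 3.2, some vertex $u$ of $C$ then has $err_T(u)=0$.

Now take any vertex $v$. Going backwards along back-pointers, we reach either a cycle or a vertex with $opt=b$. In both cases, there is a simple path $P$ of back-pointers to $v$ from a vertex $u$ with $err_T(u)=0$. For $i\ge T$, summing (3) over $P$ gives

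$$0\le err_{i+1}(v)\le loss_i(P)-2\,loss_{i+1}(P).$$

Thus the loss of $P$ is at least halved in each of these iterations, and $loss_{2T}(P)=0$. The same inequality for $i=2T$ gives $err_{2T+1}(v)=0$. □

**Theorem 3.4** *For nonexpansive edge functions on $\{0,\dots,W\}$ and arbitrary initial labels in that range, Cheapest computes $opt(v)$ for all $v$. It is always correct, and runs in $m\log^{O(1)}(mW)$ expected time.*

**Proof:** Correctness is Proposition 3.3. Each of the $2T+1$ instances $G_y$ has size $O(m\log(2W))$ and numbers of absolute value at most $2W$. It is built using $O(m\log^2(2W))$ evaluations. The bound follows from Theorem 2.11. □

### 3.3 Applications

In a *one-player energy game*, each edge has an integer weight $w(e)$, which is added to the energy when the edge is crossed. The *minimum credit* $cr(v)$ is the least initial energy with which some infinite walk from $v$ keeps the energy nonnegative. It is $\infty$ if no energy suffices. We use the standard fact that a finite minimum credit is attained by a *lasso*: a simple path followed by a repeated cycle of nonnegative weight, with at most $n$ edges in the path and the cycle together (see [2]).

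**Corollary 3.5** *For integer weights of absolute value at most $W$, all minimum credits can be computed exactly in $\tilde O(m)$ expected time.*

**Proof:** Set $w'=(n+1)w+1$, and let $cr'$ denote the minimum credits for $w'$. A simple cycle has positive $w'$-weight if its $w$-weight is nonnegative, and negative $w'$-weight otherwise. Clearly, $cr'\le(n+1)\,cr$. A lasso for $w'$ shows that $(n+1)\,cr\le cr'+n$. Hence $cr=\lfloor(cr'+n)/(n+1)\rfloor$.

Let $A=n\max_e|w'(e)|$. Run *Floors* on the reversed graph, with costs $-w'$, floors $0$, and initial labels $2A$. By (1), $opt(v)$ is the least credit with which some finite walk from $v$ keeps the energy nonnegative and ends with energy at least $2A$.

If $cr'(v)$ is finite, its lasso reaches any energy, so $opt(v)\le cr'(v)\le A$. Conversely, if $opt(v)\le A$, the corresponding walk gains at least $A$. It consists of closed subwalks and at most $n-1$ other edges, so one of those subwalks has positive weight. Repeating it forever gives $cr'(v)\le opt(v)$. Thus $cr'(v)=opt(v)$ if $opt(v)\le A$, and $cr'(v)=\infty$ otherwise. □

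In a *deterministic Markov decision process*, every state $v$ has at least one action. An action $e$ moves to a state $u$, and has a cost $a_e\in[0,1]$ and a discount $\gamma_e\in[0,\gamma]$, where $\gamma<1$. The optimal values $x^*$ form the fixed point of the operator $(Fx)(v)=\min_e\,(a_e+\gamma_ex(u))$. We assume that the data are rationals on which arithmetic and rounding take unit time, and let $m$ count the states and actions.

**Corollary 3.6** *For $0<\varepsilon<1$, one can compute $x^*$ up to an additive error $\varepsilon$, and a policy that is $\varepsilon$-optimal from every state, in expected time $m\log^{O(1)}\frac{m}{\varepsilon(1-\gamma)}$.*

**Proof:** Set $N=\lceil1/(\varepsilon(1-\gamma))\rceil$ and $W=\lceil N/(1-\gamma)\rceil$. Represent an action by the edge $(u,v)$ with $f_e(t)=\lceil Na_e+\gamma_et\rceil$, and take $b\equiv W$. These functions are nonexpansive, and they map $\{0,\dots,W\}$ to itself, since $N+\gamma W\le W$.

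We have $opt(v)=\min_ef_e(opt(u))$ for every $v$. Let the policy $\sigma$ choose a minimizing action, let $F_\sigma$ be its operator, and let $x=opt/N$. Then $F_\sigma x\le x\le Fx+1/N$. Iterating these monotone contractions shows that the values $x_\sigma$ of the policy satisfy

$$x^*\le x_\sigma\le x\le x^*+\frac1{N(1-\gamma)}\le x^*+\varepsilon. \qquad □$$

**Corollary 3.7** *Consider a system of size $m$ of inequalities $ax_v\le a'x_u+c$, with integer coefficients of absolute value at most $W$ and $a,a'>0$. Suppose that $a'\le a$ in all of them, or that $a\le a'$ in all of them. In $\tilde O(m)$ expected time, one can find a solution in $\{0,\dots,W\}^n$ or decide that there is none.*

**Proof:** The substitution $x\to W-x$ turns the second case into the first. In the first case, use the labels $\{-1,\dots,W\}$ and $b\equiv W$. Let $f_e(t)$ be $\lfloor(a't+c)/a\rfloor$, cut off to this range. Every solution is stable, and so is at most $opt$. If $opt\ge0$ everywhere, it is itself a solution. □

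### 3.4 Tightness of the Assumption

**Observation 3.8** *If the differences $f_e(t+1)-f_e(t)$ may take the values $0$, $1$, and $2$, then computing $opt$ requires $\Omega(W)$ expected evaluations, even for one vertex and one edge.*

**Proof:** Take a loop with $b=W$, and choose $\tau$ uniformly from $\{1,\dots,W\}$. Set $f(\tau)=\tau$, and $f(t)=\max\{0,t-1\}$ for $t\ne\tau$. Then $opt=\tau$. An evaluation at $t$ reveals only whether $t=\tau$, so finding $opt$ is an unstructured search among $W$ candidates. □

**Open question:** For additive costs, almost-linear time is achievable for arbitrary real numbers [9]. Can cheapest paths with floors be found within the same bound, with no dependence on $W$?
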